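\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\dotex}{{\frac{d}{dt}}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{Global contraction in the mean of low-rank Kalman filters\\ under a small random perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The low-rank Kalman filter of Bonnabel and Sepulchre propagates a covariance matrix of fixed rank $r$. They proved local contraction properties of its Riccati flow, and observed that topology obstructs a global contraction. We consider bounded time-varying coefficients, with uniformly positive process noise, for which the full-rank Riccati equation has a bounded solution. The low-rank flow then contracts exponentially on some open set if and only if the $r$-th and $(r+1)$-th singular values of the transition matrix separate at an exponential rate $\gamma>0$. We identify the maximal region of contraction. When $\gamma>0$, one arbitrarily small random congruence, common to all initial conditions, makes the contraction global in $L^\alpha$ for $0<\alpha<1$. The estimate is uniform over covariances of bounded norm, whatever their spans, and over the whole manifold under uniform observability. It holds at every rate below $\min\{\gamma,2\beta,(1-\alpha)\gamma/\alpha\}$, where $\beta$ is the stability margin of the reduced filter. This value is optimal for constant coefficients, and contraction fails for $\alpha=1$. Under uniform observability, repeating the perturbation periodically gives global contraction in $L^\alpha$ without any gap.
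\end{abstract}

\section{Introduction}

The gain of the Kalman-Bucy filter is computed from a covariance matrix that solves a Riccati equation. The initial covariance is rarely known, so one wants the equation to forget it. Contraction \cite{slotine} is a quantitative form of forgetting: the distance between two solutions is at most their initial distance times an exponentially small factor. Bougerol \cite{bougerol} showed that the Riccati equation has this property for the natural metric of the cone of positive definite matrices.

In large dimension the covariance cannot be stored, and it is replaced by a matrix $P=URU'$ of small rank $r$. Bonnabel and Sepulchre \cite{BS} proposed such a filter, in which $U$ follows the Oja flow and $R$ follows an $r\times r$ Riccati equation. They studied it with the metric of \cite{BS09}. They proved that the span contracts near a dominant invariant subspace, and that $R$ contracts when the span is held fixed. For a constant symmetric drift $A$ they deduced an eventual contraction property. They left the case of a general $A$ open, hoping for contraction whenever the full-rank equation converges. They also noted that the topology of the manifold stands in the way of a global result.

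Later work has concentrated on the span and on the estimation error. For a constant nonsymmetric $A$ with a gap between the real parts of its eigenvalues, the Oja flow converges exponentially from almost every initial condition \cite{kuo,TO25}; see also the classical phase portrait in \cite{shayman}. Yamada and Ohki \cite{YO} allowed a general process noise, and Tsuzuki and Ohki \cite{TO24} found the rank that makes this filter stable when it is started on the dominant subspace. For time-varying systems, observers based on a reduced Riccati equation are built in \cite{tranninger}, and Ohki \cite{ohki} shows, under structural assumptions, that an accelerated Oja flow stays near the moving dominant eigenspace. The asymptotics of rank-deficient covariances without process noise are described in \cite{bocquet}. To our knowledge, none of these works gives a contraction estimate for two covariances with different spans, or an estimate that is uniform in the initial span.

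This paper gives both, for bounded time-varying coefficients and uniformly positive process noise. Suppose that the full-rank equation has a bounded solution, and let $\gamma$ be the exponential rate at which the $r$-th and $(r+1)$-th singular values of the transition matrix separate. Our first result is that the low-rank flow contracts exponentially somewhere if and only if $\gamma>0$. It then contracts, locally uniformly, on an explicit open dense set that cannot be enlarged. This settles the question of \cite{BS}.

Our second and main result measures the cost of the topological obstruction. Let $\gamma>0$. Replace the initial covariance $P$ by $\Gamma P\Gamma'$, where $\Gamma$ is a random matrix arbitrarily close to the identity, and run the filter unchanged. For $0<\alpha<1$ the resulting map contracts distances in $L^\alpha$ at every rate below
$$
\lambda_\alpha=\min\Big\{\gamma,\ 2\beta,\ \frac{1-\alpha}{\alpha}\,\gamma\Big\},
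$$
where $\beta>0$ is the stability margin of the reduced filter. The estimate is uniform over all covariances of bounded norm, and over the whole manifold if the system is uniformly observable. For constant coefficients no larger rate is possible, and $\min\{\gamma,2\beta\}$ is the exact local rate at the steady state. In that case the obstruction costs nothing for $\alpha\le1/2$, and it multiplies $\gamma$ by $(1-\alpha)/\alpha$ for larger $\alpha$. Our third result is that, under uniform observability, repeating the perturbation periodically gives global contraction in $L^\alpha$ even when $\gamma=0$.

Several of our tools come from the theory of random matrix products. Measuring contraction by the mean of a small power of the distance is an idea of Le Page \cite{lepage}. The convergence of singular subspaces is proved as in \cite{raghunathan}. Pencils of subspaces are used, under the name of miniflags, by Bednarski, DeWitt and Quas \cite{BDQ}, who prove that repeated noise opens gaps between singular values.

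Section 2 recalls the filter and the metric. Section 3 bounds the distance between two covariances by the past distances between their spans. Section 4 estimates the latter. The three theorems are stated and proved in Section 5.

\subsection{Notation}
\begin{itemize}
\item $P_+(n)$ is the cone of positive definite $n\times n$ matrices, and $d_{P_+(n)}$ is its natural distance, given by the norm $\norm{X^{-1/2}\,\delta X\,X^{-1/2}}_F$ at $X$.
\item For $1\le r<n$, $S^+(r,n)$ is the manifold of positive semidefinite matrices of rank $r$, and $\mathrm{St}(r,n)$, $\mathrm{Gr}(r,n)$ are the Stiefel and Grassmann manifolds.
\item $\DD_M=\{P\in S^+(r,n):\norm P\le M\}$, so that $\DD_\infty=S^+(r,n)$.
\item $X'$ is the transpose of $X$, and $\norm X=\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are its singular values. $\Pi_P$ is the orthogonal projector onto $\spa P$.
\item $K$ and $c$ are positive constants that may change from line to line. They depend neither on time nor on the initial conditions in the set considered.
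\end{itemize}

\section{The low-rank Kalman filter and its metric}

\subsection{The low-rank Riccati flow}

Consider the system $\dotex x=Ax+Gw$, $y=Cx+H\eta$, driven by independent standard white noises. Put $\Sigma=GG'$ and $S=C'(HH')^{-1}C$. \emph{Throughout the paper, $A,\Sigma,S$ are bounded measurable functions of $t\ge0$, and $\Sigma(t)\succeq\mu^2I$ for some $\mu>0$.} The transition matrix of $A$ is $\Phi(t,s)$, and $\Phi(t)=\Phi(t,0)$. The full-rank Riccati equation is
\begin{equation}\label{full}
\dotex\bar P=A\bar P+\bar PA'+\Sigma-\bar PS\bar P .
\end{equation}
The low-rank filter uses instead $P=URU'$, with $U\in\mathrm{St}(r,n)$, $R\in P_+(r)$ and
\begin{equation}\label{UR}
\begin{aligned}
\dotex U&=(I-UU')AU,\\
\dotex R&=A_UR+RA_U'+U'\Sigma U-RU'SUR,\qquad A_U=U'AU .
\end{aligned}
\end{equation}
The filter of \cite{BS} is the case $\Sigma=\mu^2I$, and the general noise term is that of \cite{YO}. In terms of $P$,
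\begin{equation}\label{low}
\dotex P=AP+PA'+\Pi_P\Sigma\Pi_P-PSP .
\end{equation}
We write $\varphi_{t,s}$ for the flow of \eqref{low} on $S^+(r,n)$, and $\varphi_t=\varphi_{t,0}$.

Fix $U$, $R$ and an invertible matrix $\Gamma$, and let $Z(t)=\Phi(t,s)\Gamma U$. Substitution in \eqref{low} gives
\begin{equation}\label{N}
\varphi_{t,s}(\Gamma URU'\Gamma')=ZNZ',\qquad \dotex N=\Sigma_Z-NS_ZN,\qquad N(s)=R,
\end{equation}
where $\Sigma_Z=(Z'Z)^{-1}Z'\Sigma Z(Z'Z)^{-1}$ and $S_Z=Z'SZ$. In particular the span of a solution is transported by $\Phi$.

We use two standard hypotheses, of detectability and of uniform observability.
\begin{itemize}
\item[(D)] Equation \eqref{full} has a bounded solution with $\bar P(0)\succ0$.
\item[(O)] There are $T_0,c>0$ such that $\int_s^{s+T_0}\Phi(t,s)'S(t)\Phi(t,s)\,dt\succeq cI$ for all $s\ge0$.
\end{itemize}
For constant coefficients, (D) means that $(A,C)$ is detectable.

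Under (D), the solutions of \eqref{low} that start in $\DD_M$, $M<\infty$, all stay in one set $\DD_{M'}$ with $M'<\infty$. Indeed, choose $k\ge1$ with $k\mu^2\ge\sup\norm\Sigma$ and $k\bar P(0)\succeq MI$. For equation \eqref{full} with $k\Sigma$ in place of $\Sigma$, the matrix $P$ is a subsolution and $k\bar P$ is a supersolution. The comparison principle for Riccati equations gives $P(t)\preceq k\bar P(t)$.

\subsection{The metric of $S^+(r,n)$}\label{metric:sec}

The manifold $S^+(r,n)$ is the quotient of $\mathrm{St}(r,n)\times P_+(r)$ by $O(r)$. A tangent vector is represented by a horizontal pair $(\delta U,\delta R)$, that is, one with $U'\delta U=0$. The metric of \cite{BS09,BS} gives it the squared norm
$$
\norm{\delta U}_F^2+\norm{R^{-1/2}\,\delta R\,R^{-1/2}}_F^2 .
$$
Let $d$ be the Riemannian distance. Let $\theta$ be the distance on $\mathrm{Gr}(r,n)$, the Euclidean norm of the vector of principal angles. We write $\theta(P,\tilde P)$ for the distance between the spans. The matrices with a given span form a \emph{fibre}, which is a copy of $P_+(r)$. We need four elementary facts.

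\begin{itemize}
\item[(F1)] A curve of length $l$ from $P=URU'$ to $\tilde P$ has a horizontal lift. Its end point satisfies $\tilde P=\tilde U\tilde R\tilde U'$, $\norm{U-\tilde U}\le l$ and $d_{P_+(r)}(R,\tilde R)\le l$. Also $\theta\le d$.
\item[(F2)] Let $O$ rotate each principal vector of $\spa P$ onto the corresponding principal vector of $\spa\tilde P$, in the plane they span. Then $OPO'$ is in the fibre of $\tilde P$, and $\norm{O-I}\le\theta(P,\tilde P)$. Rotating at constant speed gives a horizontal curve with $R$ constant, so $d(P,OPO')\le\theta(P,\tilde P)$.
\item[(F3)] Put $\hat P=P+I-\Pi_P$ and $\hat d(P_1,P_2)=d_{P_+(n)}(\hat P_1,\hat P_2)$. Then $\hat d$ satisfies the triangle inequality. On a fibre it equals $d_{P_+(r)}$, hence it is at least $d$ there. If $\hat P_1,\hat P_2\succeq I/L$, the straight segment gives $\hat d(P_1,P_2)\le L\norm{\hat P_1-\hat P_2}_F$.
\item[(F4)] A matrix $g\in GL(n)$ acts on $\mathrm{Gr}(r,n)$. Let $g_1:V\to gV$ be its restriction and $g_2:V^\perp\to(gV)^\perp$ its compression. Tangent vectors at $V$ are maps $X:V\to V^\perp$, and the differential is $D_Vg(X)=g_2Xg_1^{-1}$. Thus $\norm{D_Vg}=\norm{g_2}\norm{g_1^{-1}}\le\norm g\norm{g^{-1}}$.
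\end{itemize}

\section{Contraction properties of the reduced Riccati equation}

The equation for $R$ contracts each fibre, but it is driven by the span. This section controls that coupling. Fix $T>0$ and $M\in[1,\infty]$. If $M=\infty$, assume (O) and $T\ge T_0$. A \emph{step} is a map
$$
f(P)=\varphi_{t,s}(\Gamma P\Gamma'),\qquad T\le t-s\le2T,\qquad\norm{\Gamma-I}\le\tfrac12 .
$$
It sends fibres to fibres. Let $b_f(P)$ be the norm of the differential at $P$ of its restriction to the fibre of $P$.

\subsection{Estimates for one step}

\begin{lem}\label{step}
There are $L\ge1$ and $b\in(0,1)$ such that, for every step $f$ and every $P=URU'\in\DD_M$:
\begin{itemize}
\item[(a)] the nonzero eigenvalues of $f(P)$ lie in $[1/L,L]$;
\item[(b)] $b_f(P)\le b$;
\item[(c)] $\hat d(f(URU'),f(\tilde UR\tilde U'))\le L\norm{U-\tilde U}$ for all $\tilde U\in\mathrm{St}(r,n)$.
\end{itemize}
Moreover $b_f\le1$ on the whole of $S^+(r,n)$.
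\end{lem}

Part (b) is a form of Bougerol's contraction. The point of (c) is that $L$ does not depend on the condition number of $R$.

\paragraph{Proof}
We use \eqref{N}. On $[s,t]$ the matrices $Z$, $(Z'Z)^{-1}$, $\Sigma_Z^{\pm1}$ and $S_Z$ are bounded and Lipschitz in $U$, uniformly over all steps. For an absolutely continuous path $z$ in $\RR^r$,
$$
\dotex(z'N^{-1}z)=\dot z'\Sigma_Z^{-1}\dot z+z'S_Zz-|\Sigma_Z^{-1/2}(\dot z-\Sigma_ZN^{-1}z)|^2 .
$$
This gives the classical minimum energy formula
\begin{equation}\label{energy}
\begin{aligned}
x'N(t)^{-1}x&=\min_{z(t)=x}\mathcal E_U(z),\\
\mathcal E_U(z)&=z(s)'R^{-1}z(s)+\int_s^t\big(\dot z'\Sigma_Z^{-1}\dot z+z'S_Zz\big).
\end{aligned}
\end{equation}
The affine path from $0$ to $x$ shows that $N(t)\succeq cI$ for every $R\in P_+(r)$.

For $R\preceq MI$ we claim that
\begin{equation}\label{coercive}
\sup|z|^2+\int_s^t|\dot z|^2\le K\mathcal E_U(z).
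\end{equation}
The bound is clear for $\int|\dot z|^2$, and hence for $\sup|z-z(s)|^2$. If $M<\infty$, then $|z(s)|^2\le M\mathcal E_U(z)$. If $M=\infty$, then (O) gives
$$
c|z(s)|^2\le\int_s^tz(s)'S_Zz(s)\le2\int_s^tz'S_Zz+K\sup|z-z(s)|^2\le K\mathcal E_U(z).
$$
This proves \eqref{coercive}. Hence $N(t)\preceq KI$, and (a) follows.

By \eqref{coercive}, $|\mathcal E_{\tilde U}(z)-\mathcal E_U(z)|\le K\norm{U-\tilde U}\,\mathcal E_U(z)$, and the same holds with $U$ and $\tilde U$ exchanged. By \eqref{energy} and the two bounds on $N(t)$, the matrices $N(t)^{\pm1}$ are Lipschitz in $U$, uniformly in $R$. So is
$$
\widehat{f(P)}=I+Z\big(N-(Z'Z)^{-1}\big)Z' .
$$
Now (a) and (F3) give (c).

The differential of $R\mapsto N(t)$ is $X\mapsto\Lambda X\Lambda'$, where $\dot\Lambda=-NS_Z\Lambda$ and $\Lambda(s)=I$. Congruences are isometries of $P_+(r)$, so $b_f(P)=\norm{N(t)^{-1/2}\Lambda(t)R^{1/2}}^2$. The matrix $Y=N-\Lambda R\Lambda'$ vanishes at time $s$, and
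$$
\dotex Y=\Sigma_Z-YS_ZY+(N-Y)S_Z(N-Y).
$$
By comparison, $Y(t)$ is at least the solution of \eqref{N} started from $0$. That solution is at least $cI$, as one sees by letting $R\to0$ above. Hence $\Lambda R\Lambda'\preceq N(t)-cI$ for every $R$. This gives $b_f\le1$ everywhere, and $b_f(P)\le1-c/K$ when $N(t)\preceq KI$. \fin

\subsection{Solutions with different spans}

Let $f_0,\dots,f_{m-1}$ be steps. Put $P_{k+1}=f_k(P_k)$, $\tilde P_{k+1}=f_k(\tilde P_k)$ and $\theta_k=\theta(P_k,\tilde P_k)$. Let $O_k$ be the rotation (F2) for this pair, and put
$$
\Delta_k=\hat d(O_kP_kO_k',\tilde P_k).
$$
Let $b_k\le1$ be the maximum of $b_{f_k}$ on the geodesic of the fibre that joins $O_kP_kO_k'$ to $\tilde P_k$. The set $\{R\preceq MI\}$ is geodesically convex, because a weighted geometric mean is at most the arithmetic mean with the same weights. So $b_k\le b$ when $P_k,\tilde P_k\in\DD_M$.

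\begin{prop}\label{chain}
If $P_k\in\DD_M$ for all $k<m$, then
\begin{equation}\label{rec}
\Delta_{k+1}\le b_k\Delta_k+K\theta_k .
\end{equation}
If moreover $\tilde P_0\in\DD_M$, then
\begin{equation}\label{sum}
d(P_m,\tilde P_m)\le\theta_m+\Delta_m\le K\sum_{k=0}^{m-1}\vartheta_k\prod_{k<j<m}b_j ,
\end{equation}
where $\vartheta_0=\min\{1,d(P_0,\tilde P_0)\}$ and $\vartheta_k=\theta_k$ for $k\ge1$.
\end{prop}

\paragraph{Proof}
By (F4), $\theta_{k+1}\le K\theta_k$. The triangle inequality bounds $\Delta_{k+1}$ by
$$
\hat d(O_{k+1}P_{k+1}O_{k+1}',P_{k+1})+\hat d\big(f_k(P_k),f_k(O_kP_kO_k')\big)+\hat d\big(f_k(O_kP_kO_k'),f_k(\tilde P_k)\big).
$$
The first term is at most $K\theta_{k+1}$, by (F2), (F3) and Lemma \ref{step}(a). The second is at most $L\theta_k$, by Lemma \ref{step}(c). The third is at most $b_k\Delta_k$. This proves \eqref{rec}.

Now let $\tilde P_0\in\DD_M$. Lemma \ref{step}(a) gives $\hat d(P_1,\tilde P_1)\le K$. Using (F1) and passing through $\tilde UR\tilde U'$, we also get $\hat d(P_1,\tilde P_1)\le(L+1)\,d(P_0,\tilde P_0)$. Since $\theta_0\le K\vartheta_0$, we have $\Delta_1\le K\theta_1+\hat d(P_1,\tilde P_1)\le K\vartheta_0$. Iterating \eqref{rec} from $k=1$ gives the second inequality in \eqref{sum}. The first follows from (F2) and (F3). \fin

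To study the flow at a time $t\ge T$, we always take $m=\lfloor t/T\rfloor$ and the steps over $[t_k,t_{k+1}]$, where $t_k=kT$ for $k<m$ and $t_m=t$.

\subsection{The stability margin}

Let $P^*(t)=U(t)R(t)U(t)'$ be a bounded solution of \eqref{UR}. Let $E(t,s)$ be the transition matrix of the reduced filter $\dot z=(A_U-RU'SU)z$. The \emph{stability margin} $\beta$ of $P^*$ is the supremum of the numbers $\beta'$ for which $\norm{E(t,s)}\le Ke^{-\beta'(t-s)}$ for all $t\ge s\ge0$.

Linearizing \eqref{UR} in $R$ gives $\delta R(t)=E(t,s)\,\delta R(s)\,E(t,s)'$. By Lemma \ref{step}(a), $R(t)$ stays in a compact subset of $P_+(r)$. Therefore
\begin{equation}\label{margin}
c\norm{E(t,s)}^2\le b_{\varphi_{t,s}}(P^*(s))\le K\norm{E(t,s)}^2 ,
\end{equation}
and Lemma \ref{step}(b) shows that $\beta>0$. Solutions whose spans have stayed close to that of $P^*$ inherit this margin, in the following sense.

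\begin{lem}\label{entry}
Let $0<\lambda<2\beta$ and $M\ge\sup\norm{P^*}$. For every large enough $T$ there are $\eta>0$ and an integer $\ell\ge1$ with the following property. Suppose that all $P_k,\tilde P_k$ lie in $\DD_M$, and that $f_k=\varphi_{t_{k+1},t_k}$ for $k\ge1$. Let $\ell<j<m$, and suppose that
$$
\theta(P_i,P^*(t_i))\le\eta\quad\text{and}\quad\theta(\tilde P_i,P^*(t_i))\le\eta\qquad\text{for }j-\ell\le i\le j .
$$
Then $b_j\le e^{-\lambda(t_{j+1}-t_j)}$.
\end{lem}

\paragraph{Proof}
By \eqref{margin}, for large $T$ we have $b_{f_j}(P^*(t_j))\le\frac12e^{-\lambda(t_{j+1}-t_j)}$. By Gronwall's lemma, the matrices $N$ and $\Lambda$ in the proof of Lemma \ref{step} are Lipschitz in $(U,R)$ for $R$ in a compact subset of $P_+(r)$, uniformly over steps. With (F1), this gives $\eta_0>0$, independent of $j$ and $t$, such that $b_{f_j}\le e^{-\lambda(t_{j+1}-t_j)}$ within distance $\eta_0$ of $P^*(t_j)$.

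Apply \eqref{sum} to the $\ell$ steps that precede $t_j$, first for the pair $(P^*,\tilde P)$ and then for $(P,\tilde P)$. All the factors are at most $b$, so
$$
d(P^*(t_j),\tilde P_j)+\Delta_j\le K(b^{\ell-1}+\eta),
$$
with $K$ independent of $\ell$ and $\eta$. Choose these two numbers so that the right side is at most $\eta_0$. The geodesic that defines $b_j$ ends at $\tilde P_j$ and has length $\Delta_j$. It therefore stays within distance $\eta_0$ of $P^*(t_j)$. \fin

\section{Contraction properties of the subspace flow}

\subsection{Pointwise estimates}

For $g\in GL(n)$, put $\rho(g)=\sigma_{r+1}(g)/\sigma_r(g)$, and let $W(g)$ be the span of the first $r$ vectors of a right singular basis. For $V\in\mathrm{Gr}(r,n)$, let $\delta_g(V)$ be the cosine of the largest principal angle between $V$ and $W(g)$.

\begin{lem}\label{point}
For all $g$ and $V$,
$$
\rho(g)\le\norm{D_Vg}\le\frac{\rho(g)}{\delta_g(V)^2},\qquad\theta(gV,gW(g))\le\sqrt r\,\frac{\rho(g)}{\delta_g(V)} .
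$$
If $\delta_g(V),\delta_g(\tilde V)\ge\delta>0$, then $\theta(gV,g\tilde V)\le K_\delta\,\rho(g)\,\theta(V,\tilde V)$. If $V$ is uniformly distributed and $0<p<1$, then $\EE\,\delta_g(V)^{-p}\le K_p$. The constants do not depend on $g$.
\end{lem}

\paragraph{Proof}
Write $W=W(g)$. The smallest singular value of $g_1$ lies between $\delta_g(V)\sigma_r(g)$ and $\sigma_r(g)$. The map $(g_2')^{-1}$ is the restriction of $(g')^{-1}$ to $V^\perp$, and the pair $(V^\perp,W^\perp)$ has the same largest angle as $(V,W)$. So, in the same way, $1/\norm{g_2}$ lies between $\delta_g(V)/\sigma_{r+1}(g)$ and $1/\sigma_{r+1}(g)$. The first claim follows from (F4).

If $\delta_g(V)>0$, then $V$ is the graph of a map $X:W\to W^\perp$ with $\norm X\le1/\delta_g(V)$. Its image is the graph of $gXg^{-1}:gW\to(gW)^\perp$, and the linear map $X\mapsto gXg^{-1}$ has norm $\rho(g)$. The singular values of a graph map are the tangents of the principal angles, and graph coordinates are bi-Lipschitz on bounded sets. This gives the next two claims.

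Finally, let $V$ be the span of a standard Gaussian $n\times r$ matrix $Y$, and let $Y_1$ be its $r\times r$ block along $W$. Then $1/\delta_g(V)\le\norm Y\norm{Y_1^{-1}}$. The norm of a row of $Y_1^{-1}$ is the inverse of the distance from a column of $Y_1$ to the span of the others. That distance is the modulus of a standard normal variable. So $\norm{Y_1^{-1}}$ has all moments of order less than $1$, and H\"older's inequality concludes. \fin

\subsection{Estimates in the mean}

A \emph{flag} is a triple $\xi=(V_-\subset V\subset V_+)$ of subspaces of dimensions $r-1$, $r$, $r+1$. The $r$-dimensional subspaces between $V_-$ and $V_+$ form a \emph{pencil}. It is isometric to the circle of lines in the plane $V_+\cap V_-^\perp$, whose length is $\pi$. A matrix $g$ maps each pencil projectively onto another one, again of length $\pi$. This is the form in which we meet the topological obstruction.

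Let $J(g,\xi)$ be the factor by which $g$ stretches the pencil at $V$. With $d\xi$ the rotation invariant probability measure on flags, put
$$
I_\alpha(g)=\int J(g,\xi)^\alpha\,d\xi .
$$

\begin{lem}\label{moments}
For $0\le\alpha\le1$ we have $I_\alpha(g)=I_{1-\alpha}(g)$. In particular $I_1(g)=1$. With $\bar\alpha=\min\{\alpha,1-\alpha\}$,
$$
I_\alpha(g)\ge c\,\rho(g)^{\bar\alpha},\qquad\text{and}\qquad I_\alpha(g)\le K_\alpha\,\rho(g)^{\bar\alpha}\quad\text{if }\alpha\ne\tfrac12 .
$$
Moreover $I_{1/2}(g)\le I_\alpha(g)$.
\end{lem}

The symmetry is the functional equation of the spherical functions of $SL(2,\RR)$, see \cite{helgason}, applied on each pencil.

\paragraph{Proof}
Given the pencil, $d\xi$ is normalized arc length. On a pencil, $g$ acts as the projective map $h$ of a $2\times2$ matrix. Write $\partial$ for the derivative in arc length. A change of variable gives $\int|\partial h|^\alpha=\int|\partial(h^{-1})|^{1-\alpha}$. A $2\times2$ matrix and its inverse have the same ratio of singular values, so $h$ and $h^{-1}$ agree up to isometries on both sides. Hence $\int|\partial h|^\alpha=\int|\partial h|^{1-\alpha}$, which proves the symmetry. The Cauchy-Schwarz inequality then gives $I_{1/2}\le(I_\alpha I_{1-\alpha})^{1/2}=I_\alpha$.

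We may now assume $\alpha\le1/2$. For $\alpha<1/2$, the upper bound follows from $J\le\norm{D_Vg}$ and Lemma \ref{point}. For the lower bound, let $v\in V\cap V_-^\perp$ and $w\in V_+\cap V^\perp$ be unit vectors. The tangent to the pencil is $wv'$, so
$$
J(g,\xi)=|g_2w|\,|(g_1')^{-1}v|\ge\norm{D_Vg}\,|w_0'w|\,|v_0'v| ,
$$
where $w_0$ and $v_0$ are top right singular vectors of $g_2$ and $(g_1')^{-1}$. Given $V$, the directions of $v$ and $w$ are independent and uniform. Since $\norm{D_Vg}\ge\rho(g)$, the bound follows. \fin

For $\alpha<1$, a moment bound on the differential cannot simply be integrated along a curve, because Jensen's inequality points the wrong way. The projective structure supplies a substitute.

\begin{lem}\label{twopoint}
Let $g$ be a random invertible matrix and $0<\alpha\le1$. For all $V,\tilde V$,
$$
\EE\,\theta(gV,g\tilde V)^\alpha\le r\,(\pi/2)^\alpha\,\theta(V,\tilde V)^\alpha\,\sup_\xi\EE J(g,\xi)^\alpha .
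$$
\end{lem}

\paragraph{Proof}
Suppose first that $V$ and $\tilde V$ lie on one pencil, and let $\xi,\tilde\xi$ be the two flags. A $2\times2$ matrix $h$ stretches the circle of lines by $|\det h|/|hx|^2$ at the unit vector $x$. Hence
$$
\sin\theta(gV,g\tilde V)=\sin\theta(V,\tilde V)\,\sqrt{J(g,\xi)J(g,\tilde\xi)} .
$$
The Cauchy-Schwarz inequality gives the claim without the factor $r$. In general, replace the principal vectors of $V$ by those of $\tilde V$ one at a time. This joins $V$ to $\tilde V$ by at most $r$ moves along pencils, each of length at most $\theta(V,\tilde V)$. Conclude by the subadditivity of $x\mapsto x^\alpha$. \fin

\section{Local and global contraction of the low-rank Kalman filter}

From now on we write
$$
\rho(t)=\frac{\sigma_{r+1}(\Phi(t))}{\sigma_r(\Phi(t))},\qquad\gamma=-\limsup_{t\to\infty}\frac1t\log\rho(t)\in[0,\infty),\qquad W_t=W(\Phi(t)).
$$
We do not assume that Lyapunov exponents exist as limits, nor that the separation is uniform in the initial time.

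\subsection{The maximal region of contraction}

\begin{thm}\label{det}
\begin{itemize}
\item[(i)] For all $P$ and $t$, $\norm{D\varphi_t(P)}\ge\rho(t)$. So the flow contracts no open set at an exponential rate larger than $\gamma$.
\item[(ii)] If $\gamma>0$, then $W_t^\perp$ converges to a subspace $F$. Let
$$
\Omega=\{P\in S^+(r,n):\ \spa P\cap F=\{0\}\}.
$$
If an open set $\mathcal N$ is not contained in $\Omega$, then $\varphi_t(\mathcal N)$ has diameter at least $\pi/2$ for all large $t$.
\item[(iii)] Suppose that $\gamma>0$ and that one solution $P^*$ starting in $\Omega$ is bounded, which is automatic under (D) or (O). Let $\beta$ be its stability margin. For every compact $\mathcal K\subset\Omega$ and every $\lambda<\min\{\gamma,2\beta\}$ there are $K,T$ such that
$$
d(\varphi_t(P),\varphi_t(\tilde P))\le Ke^{-\lambda t}\,d(P,\tilde P)\qquad\text{for all }P,\tilde P\in\mathcal K,\ t\ge T .
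$$
\end{itemize}
\end{thm}

\paragraph{Proof}
(i) The map $P\mapsto\spa P$ is a Riemannian submersion that carries $\varphi_t$ to the action of $\Phi(t)$. Apply Lemma \ref{point}.

(ii) Let $t\le u\le t+1$. Let $v\in W_t^\perp$ be a unit vector, and let $v_1$ be its projection onto $W_u$. Since $A$ is bounded,
$$
c\,\sigma_r(\Phi(t))\,|v_1|\le\sigma_r(\Phi(u))\,|v_1|\le|\Phi(u)v|\le K\sigma_{r+1}(\Phi(t)).
$$
Thus $\theta(W_t,W_u)\le K\rho(t)$. As $\rho$ decays exponentially, $W_t$ converges. On a compact set of subspaces transverse to $F$, the function $\delta_{\Phi(t)}$ is then bounded below for large $t$. On such a set, Lemma \ref{point}, together with (F4) for bounded $t$, gives
\begin{equation}\label{cell}
\theta(\Phi(t)V,\Phi(t)\tilde V)\le K\rho(t)\,\theta(V,\tilde V).
\end{equation}

The spans of the elements of $\mathcal N$ form an open set. It contains a subspace $V_-\oplus\RR v$ with $0\ne v\in F$. After a small change of $V_-$ we may assume $V_-\cap F=\{0\}$. Choose $w\notin V_-+F$, and consider the pencil between $V_-$ and $V_-+\RR v+\RR w$. All its members except $V_-\oplus\RR v$ are transverse to $F$. An open arc around this exceptional member consists of spans of elements of $\mathcal N$. By \eqref{cell}, the length of the image of the complementary arc tends to $0$. The image of the whole pencil has length $\pi$. So for large $t$ the image of the open arc contains two subspaces at distance $\pi/2$. Finally, $d\ge\theta$.

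(iii) We may assume $P^*(0)\in\mathcal K$. Apply \eqref{rec} with $T=1$, $P_k=P^*(k)$ and $\tilde P_0\in\mathcal K$. By \eqref{cell}, $\Delta_k\le\Delta_0+K\sum_j\theta_j\le K$. Hence $\norm{\tilde P_k}\le e^{\Delta_k}\norm{P^*(k)}\le K$. By \eqref{N}, the solutions are also bounded between integer times. So all solutions starting in $\mathcal K$ stay in one set $\DD_M$ with $M<\infty$.

Choose $\lambda_1>0$ with $\lambda<\lambda_1<\min\{\gamma,2\beta\}$, and take $T$ from Lemma \ref{entry} for $\lambda_1$. By \eqref{cell}, $\vartheta_k\le Ke^{-\lambda_1t_k}\vartheta_0$. Also by \eqref{cell}, the hypothesis of Lemma \ref{entry} holds for all $j$ beyond an index that does not depend on $P,\tilde P\in\mathcal K$. Each of the $m\le t/T$ terms of \eqref{sum} is therefore at most $Ke^{-\lambda_1t}\vartheta_0$. \fin

For constant coefficients everything is explicit, and the rate is exact.

\begin{cor}\label{lti}
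Let $A,\Sigma,S$ be constant, and order the eigenvalues $a_i$ of $A$ by decreasing real part. Then $\gamma=\operatorname{Re}a_r-\operatorname{Re}a_{r+1}$. Suppose $\gamma>0$. Then $F$ is the spectral subspace of $a_{r+1},\dots,a_n$.

Let $U$ be an orthonormal basis of the spectral subspace of $a_1,\dots,a_r$, and suppose that $(A_U,CU)$ is detectable. Let $R_\infty$ be the stabilizing steady state of the equation for $R$. Then every solution starting in $\Omega$ converges to $P_\infty=UR_\infty U'$. The supremum of the contraction rates on a compact neighbourhood of $P_\infty$ in $\Omega$ is $\min\{\gamma,2\beta\}$, where $-\beta$ is the largest real part of an eigenvalue of $A_U-R_\infty U'SU$.
\end{cor}

\paragraph{Proof}
Yamamoto's theorem \cite{yamamoto} says that $\sigma_i(X^k)^{1/k}$ tends to the $i$-th largest modulus of an eigenvalue of $X$. With $X=e^A$ it gives $\gamma$. If $v$ lies in the spectral subspace of $a_{r+1},\dots,a_n$, its projection onto $W_t$ has norm at most $|e^{tA}v|/\sigma_r(e^{tA})$, which tends to $0$. So $v\in F$, and the dimensions agree. Now apply Theorem \ref{det}(iii) with $P^*=P_\infty$. No larger rate is possible, by Theorem \ref{det}(i) and \eqref{margin}. \fin

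\begin{rem}
Section 5.3 of \cite{BS} raises the hope that convergence of the full-rank equation implies ultimate contraction of the low-rank one. Under (D), Theorem \ref{det} shows that exponential contraction on an open set holds exactly when $\gamma>0$. This condition is not automatic. If $A$ is skew-symmetric and $S=\Sigma=I$, the solutions of \eqref{full} converge to $I$, but $\rho(t)=1$ for all $t$.
\end{rem}

\subsection{Global contraction in the mean}

By Theorem \ref{det}(ii), the constant in (iii) blows up at the boundary of $\Omega$. This boundary depends on the whole future of $A$, so in general a user cannot know how far from it the filter starts. A small random perturbation removes the dependence on the initial span.

Fix $0<\varepsilon\le1/2$, and let
\begin{equation}\label{kick}
\Gamma=I+\varepsilon\,\Xi,\qquad\Xi\text{ uniform in the unit Frobenius ball of }\RR^{n\times n}.
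\end{equation}
The law of $\Gamma$ is invariant under orthogonal conjugation, and it has a bounded density with compact support in $GL(n)$. The QR factorization, with positive diagonal, is a diffeomorphism, so the orthogonal factor of $\Gamma$ has a bounded density. It follows that the flag $\Gamma\xi$ has a density with respect to $d\xi$, bounded uniformly in $\xi$. Since $J(g\Gamma,\xi)=J(g,\Gamma\xi)J(\Gamma,\xi)\le3J(g,\Gamma\xi)$, we obtain for every fixed $g$
\begin{equation}\label{smooth}
\sup_\xi\EE J(g\Gamma,\xi)^\alpha\le KI_\alpha(g).
\end{equation}

When $\gamma>0$, we let $\beta$ be the stability margin of a bounded solution $P^*$ starting in $\Omega$. For constant coefficients we take $P^*=P_\infty$; the pair $(A_U,CU)$ is detectable whenever $(A,C)$ is.

\begin{thm}\label{main}
Assume either (D) and $1\le M<\infty$, or (O) and $M=\infty$. Let $0<\alpha\le1$. Call a rate $\lambda$ admissible if there are $K,T$ such that
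\begin{equation}\label{mean}
\Big(\EE\,d\big(\varphi_t(\Gamma P\Gamma'),\varphi_t(\Gamma\tilde P\Gamma')\big)^\alpha\Big)^{1/\alpha}\le Ke^{-\lambda t}\min\{1,d(P,\tilde P)\}
\end{equation}
for all $P,\tilde P\in\DD_M$ and $t\ge T$.
\begin{itemize}
\item[(i)] If $\gamma>0$ and $\alpha<1$, every rate smaller than
$$
\lambda_\alpha=\min\Big\{\gamma,\ 2\beta,\ \frac{1-\alpha}\alpha\,\gamma\Big\}
$$
is admissible.
\item[(ii)] Every admissible rate is at most $\min\{\gamma,(1-\alpha)\gamma/\alpha\}$. In particular none is positive if $\gamma=0$ or $\alpha=1$.
\item[(iii)] If the coefficients are constant and $\gamma>0$, every admissible rate is at most $\lambda_\alpha$.
\end{itemize}
\end{thm}

The constant $K$ depends on $\varepsilon$, but $\lambda_\alpha$ does not.

\paragraph{Proof}
(i) Let $\lambda<\lambda_\alpha$. Choose $\lambda_1>0$ and $\gamma_1<\gamma$ such that
$$
\lambda<\lambda_1<\lambda_\alpha,\qquad\alpha\lambda_1<(1-\alpha)\gamma_1 .
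$$
We use Proposition \ref{chain} with $P_0=P$ and $\tilde P_0=\tilde P$, and we include $\Gamma$ in the first step. Under (D) all the matrices involved, and $P^*$, lie in one set $\DD_{M'}$ with $M'<\infty$. Under (O) we take $M'=\infty$. Let $T,\eta,\ell$ be given by Lemma \ref{entry} for $\lambda_1$ and $M'$.

We first estimate the distance between the spans. Lemma \ref{twopoint} and \eqref{smooth} give $\EE\,\theta_k^\alpha\le K\theta_0^\alpha I_\alpha(\Phi(t_k))$, and the same with $1$ in place of $\alpha$. Since $\alpha\lambda_1<\bar\alpha\gamma$, Lemma \ref{moments} yields
\begin{equation}\label{two}
\EE\,\vartheta_k^\alpha\le Ke^{-\alpha\lambda_1kT}\vartheta_0^\alpha,\qquad\EE\,\vartheta_k\le K\vartheta_0\qquad(0\le k<m).
\end{equation}
For $\alpha=1/2$ we used $I_{1/2}\le I_a$ with $a<1/2$ close to $1/2$.

Next we estimate the time the spans need to approach that of $P^*$. Let $V,\tilde V,V^*$ be the spans of $P,\tilde P,P^*(0)$. Let $\nu$ be the supremum of the integers $i\ge1$ for which $\Phi(iT)\Gamma V$ or $\Phi(iT)\Gamma\tilde V$ is at distance more than $\eta$ from $\Phi(iT)V^*$. Put $\nu=0$ if there are none. Write $g=\Phi(iT)$. Since $V^*$ is transverse to $F$, Lemma \ref{point} gives $\theta(gV^*,gW(g))\le\eta/2$ for large $i$. For such $i$, the same lemma shows that $\theta(g\Gamma V,gV^*)>\eta$ implies $\delta_g(\Gamma V)\le K\rho(iT)$. As $\Gamma V$ has a bounded density, this event has probability at most $K_p\,\rho(iT)^p$ for each $p\in(0,1)$. The same holds for $\tilde V$. Taking $p\gamma>\gamma_1$ and summing, we get
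\begin{equation}\label{tail}
\PP(\nu\ge i)\le Ke^{-\gamma_1iT}.
\end{equation}

Lemma \ref{entry} applies to all $j>\nu+\ell$, and $b_j\le1$ for the other $j$. Thus
$$
\prod_{k<j<m}b_j\le Ke^{-\lambda_1(t-T\max\{k,\nu\})} .
$$
The variables $\nu$ and $\vartheta_k$ are dependent. We separate them with H\"older's inequality, using \eqref{tail} and the second bound in \eqref{two}:
$$
\EE\big[\vartheta_k^\alpha\,\mathbf 1_{\nu=i}\big]\le(\EE\,\vartheta_k)^\alpha\,\PP(\nu=i)^{1-\alpha}\le K\vartheta_0^\alpha\,e^{-(1-\alpha)\gamma_1iT}.
$$
Raise \eqref{sum} to the power $\alpha$, use subadditivity and take expectations. This gives
\begin{align*}
\EE\,d(P_m,\tilde P_m)^\alpha&\le Ke^{-\alpha\lambda_1t}\sum_{k<m}\Big(e^{\alpha\lambda_1kT}\,\EE\,\vartheta_k^\alpha+\vartheta_0^\alpha\sum_{i>k}e^{(\alpha\lambda_1-(1-\alpha)\gamma_1)iT}\Big)\\
&\le Km\,e^{-\alpha\lambda_1t}\,\vartheta_0^\alpha .
\end{align*}
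Since $m\le t/T$ and $\lambda<\lambda_1$, this proves \eqref{mean}.

(ii) Fix a flag $\xi$ with middle space $V$. Let $P$ and $\tilde P$ be the orthogonal projectors onto $V$ and onto another member $\tilde V$ of the pencil. By (F1) and (F2), $d(P,\tilde P)=\theta(V,\tilde V)$. Divide \eqref{mean} by this distance and let $\tilde V\to V$. Since $d\ge\theta$, Fatou's lemma gives $\EE J(\Phi(t)\Gamma,\xi)^\alpha\le Ke^{-\alpha\lambda t}$. Integrate over $\xi$, and use Lemma \ref{moments} and $\rho(\Phi(t)\Gamma)\ge\rho(t)/3$. We obtain $\rho(t)^{\bar\alpha}\le Ke^{-\alpha\lambda t}$, hence $\alpha\lambda\le\bar\alpha\gamma$.

(iii) It remains to show $\lambda\le2\beta$. Let $P$ be half of a projector of rank $r$, and let $\tilde P=(1+h)P$ with $0<h\le1$. Then $d(P,\tilde P)\le\sqrt r\,h$. Let $(U,R)$ solve \eqref{UR} from $\Gamma P\Gamma'$, and let $E$ be the transition matrix of its reduced filter. The derivative of $\varphi_t(\Gamma\tilde P\Gamma')$ at $h=0$ is the horizontal pair $(0,E(t,0)R(0)E(t,0)')$. Its norm is at least $c\norm{E(t,0)}^2$, because $R$ is bounded. Fatou's lemma gives
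\begin{equation}\label{fibre}
\EE\,\norm{E(t,0)}^{2\alpha}\le Ke^{-\alpha\lambda t}.
\end{equation}
Almost surely $\Gamma P\Gamma'\in\Omega$, so the solution converges exponentially to $P_\infty$. Then $\dot U$ decays exponentially, and $(U,R)$ converges to a representative of $P_\infty$. We now use Perron's theorem \cite[Chapter X]{hartman}: if the matrix of a linear system converges to a constant matrix, and $a$ is an eigenvalue of the limit, then some solution satisfies $t^{-1}\log|z(t)|\to\operatorname{Re}a$. It gives $\liminf t^{-1}\log\norm{E(t,0)}\ge-\beta$ almost surely. If $\lambda>2\beta$, then $e^{\alpha\lambda t}\norm{E(t,0)}^{2\alpha}\to\infty$ almost surely. By Fatou's lemma this contradicts \eqref{fibre}. \fin

\begin{rem}
The proof of (ii) uses only $\norm{\Gamma-I}\le1/2$. So no other law of the perturbation supported in this ball can improve the factor $(1-\alpha)/\alpha$. Parts (i) and (ii) also give the exact rate for time-varying systems whenever $2\beta\ge\min\{\gamma,(1-\alpha)\gamma/\alpha\}>0$.
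\end{rem}

\subsection{Repeated perturbations and the case without a gap}

When $\gamma=0$, as for a skew-symmetric $A$, one perturbation is not enough. Let $\Gamma_0,\Gamma_1,\dots$ be independent copies of \eqref{kick}, applied with a period $\tau$. The filter is then described by the random maps
$$
f_k(P)=\varphi_{(k+1)\tau,k\tau}(\Gamma_kP\Gamma_k').
$$
That repeated noise separates singular values was shown in \cite{BDQ}. We need a moment estimate for every $\alpha<1$, and we derive it from the identity $I_1=1$.

\begin{thm}\label{repeat}
Assume (O). Let $\tau\ge T_0$, $0<\varepsilon\le1/2$ and $0<\alpha<1$. There are $K$ and $\lambda>0$ such that any two orbits of the maps $f_k$, started at $P_0,\tilde P_0\in S^+(r,n)$, satisfy
$$
\big(\EE\,d(P_m,\tilde P_m)^\alpha\big)^{1/\alpha}\le Ke^{-\lambda m\tau}\min\{1,d(P_0,\tilde P_0)\}\qquad\text{for all }m\ge1 .
$$
If the coefficients are constant and $\gamma>0$, this holds with $K=1$ and any prescribed $\lambda<\lambda_\alpha$, provided $\tau$ is large enough.
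\end{thm}

\paragraph{Proof}
Put $\Phi_k=\Phi((k+1)\tau,k\tau)$ and $g_m=\Phi_{m-1}\Gamma_{m-1}\cdots\Phi_0\Gamma_0$. Fix a flag $\xi$ and write $J=J(g_m,\xi)$. Conditioning on $\Gamma_1,\Gamma_2,\dots$ and using \eqref{smooth} with $I_1=1$, we get $\EE J\le K$.

Let $B_0$ be an orthogonal matrix whose first $r-1$, $r$ and $r+1$ columns span the spaces of $\xi$. Inductively, let $B_k'\Gamma_kB_k=Q_k\Theta_k$ be the QR factorization, and let $B_{k+1}$ be the orthogonal factor of $\Phi_kB_kQ_k$. Then $B_k$ represents the flag $g_k\xi$, and $B_kQ_k$ represents $\Gamma_kg_k\xi$. The matrix $B_k$ is a function of $Q_0,\dots,Q_{k-1}$. By invariance under conjugation, the pairs $(Q_k,\Theta_k)$ are independent, and each is distributed as the QR factorization of $\Gamma$. The chain rule gives
$$
J=Y\prod_{k<m}\zeta_k,\qquad\zeta_k=J(\Gamma_k,g_k\xi)=\frac{(\Theta_k)_{r+1,r+1}}{(\Theta_k)_{r,r}},\qquad Y=\prod_{k<m}J(\Phi_k,\Gamma_kg_k\xi).
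$$
Here $Y$ is measurable with respect to $\mathcal F=\sigma(Q_0,Q_1,\dots)$. Put
$$
\chi_k=\frac{\EE[\zeta_k^\alpha\mid Q_k]}{\EE[\zeta_k\mid Q_k]^\alpha}.
$$
These variables are independent and identically distributed. The pair $(Q_k,\zeta_k)$ has a density, so Jensen's inequality is strict and $\chi_k<1$ almost surely. We have $\EE[J^\alpha\mid\mathcal F]=\EE[J\mid\mathcal F]^\alpha\prod_{k<m}\chi_k$. H\"older's inequality gives
$$
\EE J^\alpha\le(\EE J)^\alpha q^m\le Kq^m,\qquad q=\big(\EE\,\chi_0^{1/(1-\alpha)}\big)^{1-\alpha}<1 .
$$
By Lemma \ref{twopoint}, $\EE\,\vartheta_k^\alpha\le Kq^k\vartheta_0^\alpha$. Each $f_k$ is a step for $T=\tau$ and $M=\infty$, so \eqref{sum} yields
$$
\EE\,d(P_m,\tilde P_m)^\alpha\le K\vartheta_0^\alpha\sum_{k<m}q^k\,b^{\alpha(m-1-k)} .
$$
The sum decays exponentially, which proves the first claim.

For the second, apply Theorem \ref{main}(i) with a rate strictly between $\lambda$ and $\lambda_\alpha$. For large $\tau$ it gives $\EE\,d(f_k(P),f_k(\tilde P))^\alpha\le e^{-\alpha\lambda\tau}\min\{1,d(P,\tilde P)\}^\alpha$ for all $P,\tilde P$. Iterate, using the independence of the $f_k$. \fin

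\section{Conclusion}

For detectable systems with bounded coefficients and uniformly positive process noise, exponential contraction of the low-rank Riccati flow is decided by the single exponent $\gamma$. When $\gamma>0$ it holds off a hypersurface, and a small random congruence extends it across that hypersurface in $L^\alpha$ for each $\alpha<1$, though not in $L^1$. Three points are not settled here.
\begin{itemize}
\item For time-varying coefficients, $\beta$ is a worst case over initial times. When $2\beta$ is the smallest term in $\lambda_\alpha$, we have not shown that the rate is optimal.
\item The constants depend on $n$ and $\varepsilon$, and we have not tracked this dependence. It matters for large-scale applications.
\item Our results concern the covariance flow. Theorem \ref{main} changes only the initial condition of the filter, but Theorem \ref{repeat} perturbs it indefinitely. The effect of those perturbations on the estimation error remains to be studied.
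\end{itemize}

\begin{thebibliography}{99}

\bibitem{BDQ}
S.~Bednarski, J.~DeWitt, and A.~Quas.
Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise.
arXiv:2507.04058, 2025.

\bibitem{bocquet}
M.~Bocquet, K.S. Gurumoorthy, A.~Apte, A.~Carrassi, C.~Grudzien, and C.K.R.T. Jones.
Degenerate Kalman filter error covariances and their convergence onto the unstable subspace.
{\em SIAM/ASA J. Uncertainty Quantification}, 5, 2017. arXiv:1604.02578.

\bibitem{BS09}
S.~Bonnabel and R.~Sepulchre.
Riemannian metric and geometric mean for positive semidefinite matrices of fixed rank.
{\em SIAM J. Matrix Anal. Appl.}, 31, 2009.

\bibitem{BS}
S.~Bonnabel and R.~Sepulchre.
The geometry of low-rank Kalman filters.
In {\em Matrix Information Geometry}, pages 53--68. Springer, 2012. arXiv:1203.4049.

\bibitem{bougerol}
P.~Bougerol.
Kalman filtering with random coefficients and contractions.
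{\em SIAM J. Control Optim.}, 31:942--959, 1993.

\bibitem{hartman}
P.~Hartman.
{\em Ordinary Differential Equations}. Wiley, 1964.

\bibitem{helgason}
S.~Helgason.
{\em Groups and Geometric Analysis}. Academic Press, 1984.

\bibitem{kuo}
Y.-C. Kuo, H.-E. Lin, and S.-F. Shieh.
Asymptotic analysis of generalized orthogonal flows.
{\em Linear Algebra Appl.}, 717:1--25, 2025.

\bibitem{lepage}
\'E.~Le~Page.
Th\'eor\`emes limites pour les produits de matrices al\'eatoires.
In {\em Probability Measures on Groups}, Lecture Notes in Math. 928. Springer, 1982.

\bibitem{slotine}
W.~Lohmiller and J.-J.E. Slotine.
On contraction analysis for non-linear systems.
{\em Automatica}, 34(6):683--696, 1998.

\bibitem{ohki}
K.~Ohki.
On the Oja-flow-based low-rank approximation of Kalman-Bucy filters for linear time-varying systems.
arXiv:2607.29034, 2026.

\bibitem{raghunathan}
M.S. Raghunathan.
A proof of Oseledec's multiplicative ergodic theorem.
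{\em Israel J. Math.}, 32:356--362, 1979.

\bibitem{shayman}
M.A. Shayman.
Phase portrait of the matrix Riccati equation.
{\em SIAM J. Control Optim.}, 24:1--65, 1986.

\bibitem{tranninger}
M.~Tranninger, R.~Seeber, M.~Steinberger, M.~Horn, and C.~P\"otzsche.
Detectability conditions and state estimation for linear time-varying and nonlinear systems.
{\em SIAM J. Control Optim.}, 60(4):2514--2537, 2022.

\bibitem{TO24}
D.~Tsuzuki and K.~Ohki.
Low-rank approximated Kalman-Bucy filters using Oja's principal component flow for linear time-invariant systems.
{\em IEEE Control Systems Letters}, 8:1583--1588, 2024.

\bibitem{TO25}
D.~Tsuzuki and K.~Ohki.
Global convergence of Oja's component flow for general square matrices and its applications.
arXiv:2510.00801, 2025.

\bibitem{YO}
S.~Yamada and K.~Ohki.
On a new low-rank Kalman-Bucy filter and its convergence property.
In {\em Proc. 52nd ISCIE Int. Symp. on Stochastic Systems Theory and Its Applications}, pages 16--20, 2021.

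\bibitem{yamamoto}
T.~Yamamoto.
On the extreme values of the roots of matrices.
{\em J. Math. Soc. Japan}, 19:173--178, 1967.

\end{thebibliography}

\end{document}
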